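\documentclass[journal, onecolumn, 12pt, letterpaper]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,bbm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\expect}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A Short Proof of the Exact Optimality of\\
Block Design Schemes via Posterior Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Park, Nam, and Lee showed that block design schemes attain the exact asymptotic minimax risk of locally private discrete distribution estimation under the $\ell_u^u$ loss, $1\le u\le 2$. Their proof relies on the converse of Ye and Barg, which in turn relies on a reduction to extremal mechanisms and on local asymptotic normality. In this paper, we give a short self-contained proof that needs neither. The privacy constraint bounds the curvature of the log-posterior for every realization of the data, and a density with bounded log-curvature is at least as spread out as the corresponding Gaussian. Both facts follow from convexity in a few lines, and together they give the sharp constant with no Gaussian approximation in the converse. The same proof covers all $0<u\le 2$ and fully interactive protocols.
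\end{abstract}

\section{Introduction}
\IEEEPARstart{E}{stimating} a distribution from sensitive records is a basic task of private data analysis. Under local differential privacy (LDP) \cite{DJW}, every client randomizes its record before releasing it, and one asks how much accuracy this must cost. For discrete distributions, Ye and Barg \cite{YB19} determined the cost including its leading constant, and showed that it is attained by subset selection (SS) \cite{YB18,Wang16}.

The output alphabet of SS can be exponentially large. Park, Nam, and Lee \cite{PNL} showed that any combinatorial block design with the right block size gives an exactly optimal scheme, and such a design may have as few outputs as inputs. This is their main theorem \cite[Theorem 3.6]{PNL}. They prove it by showing that a block design scheme has the same risk as SS and then quoting \cite{YB19}. The difficult part, a sharp lower bound for all mechanisms and all estimators, lies in the quoted result. There, the Gaussian constant is obtained from the asymptotic normality of the posterior distribution, which is quoted in turn.

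In this paper, we prove the whole theorem directly. Our observation is that a lower bound does not require the posterior to be close to a Gaussian. It only requires the posterior to be \emph{no more concentrated} than a Gaussian, and under LDP this can be read off from one second derivative, whatever data were observed. The converse then uses only convexity and Bayes' rule. The central limit theorem appears once, to evaluate a binomial moment in the achievability part.

Section~\ref{sec:problem} sets up the problem and reviews earlier proofs. Section~\ref{sec:main} contains the complete proof. Section~\ref{sec:disc} discusses interaction and other losses, and Section~\ref{sec:concl} gives a summary.

\section{Problem Formulation}\label{sec:problem}

\subsection{System model}
We follow the notation of \cite{PNL}. Fix $v\ge2$ and $\epsilon>0$, and let $\Delta_v\subset\mathbb{R}^v$ be the simplex of distributions on $\mathcal{X}=\{1,\dots,v\}$. The records $X_1,\dots,X_n$ are i.i.d.\ with unknown law $P\in\Delta_v$. Independently of the others, client $i$ releases $Y_i\sim Q(\cdot|X_i)$, which takes values in an arbitrary measurable space $\mathcal{Y}$.

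\begin{definition}
The \textbf{mechanism} $Q$ is \textbf{$\epsilon$-LDP} if $Q(E|x)\le e^\epsilon Q(E|x')$ for every measurable $E\subset\mathcal{Y}$ and all $x,x'\in\mathcal{X}$.
\end{definition}

A \textbf{scheme} is a mechanism together with an estimator $\hat P_n:\mathcal{Y}^n\to\mathbb{R}^v$, which may be biased. Write $Y^n=(Y_1,\dots,Y_n)$. For $u>0$, the \textbf{worst-case risk} under the $\ell_u^u$ loss is
\begin{equation}
R^n_{v,u}(Q,\hat P_n):=\sup_{P\in\Delta_v}\sum_{x=1}^v\expect\big|\hat P_{n,x}(Y^n)-P_x\big|^u .
\end{equation}
The \textbf{asymptotic risk} and the \textbf{optimal asymptotic risk} are
\begin{align}
R_{v,u}(Q,\hat P_n)&:=\lim_{n\to\infty}n^{u/2}R^n_{v,u}(Q,\hat P_n),\\
M_{v,u,\epsilon}&:=\inf_{Q:\,\epsilon\text{-LDP}}\ \lim_{n\to\infty}\ \inf_{\hat P_n}\ n^{u/2}R^n_{v,u}(Q,\hat P_n).\label{eq:M}
\end{align}
Our proof gives the same value whether the limit in \eqref{eq:M} is read as a lower or an upper limit. An $\epsilon$-LDP scheme is \textbf{exactly optimal} if its asymptotic risk equals $M_{v,u,\epsilon}$.

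Throughout, $Z\sim\mathcal{N}(0,1)$ and $C_u:=\expect|Z|^u$. For integers $1\le k\le v-1$, we put
\begin{equation}
\sigma_k:=\frac{v-1}{v}\cdot\frac{ke^\epsilon+v-k}{(e^\epsilon-1)\sqrt{k(v-k)}},\qquad
\sigma_*:=\min_k\sigma_k,\qquad
K^*_{v,\epsilon}:=\argmin_k\sigma_k .
\end{equation}

\subsection{Related works}
The closest work is that of Ye and Barg \cite{YB19}, whose converse for $u\ge1$ has four steps.
\begin{enumerate}
\item By \cite[Theorem 13]{YB18}, reduce to mechanisms that have finite output alphabets and are extremal in the sense of \cite{KOV}.
\item Put a uniform prior on a shrinking ball, cut the ball into parallel segments, and discard the short ones.
\item On each segment, invoke the theory of local asymptotic normality to replace the posterior by a Gaussian whose variance is the inverse Fisher information.
\item Bound the sum of $v$ Fisher informations, and apply Jensen's inequality.
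\end{enumerate}
We keep their idea of conditioning on a line, their choice of directions, and their final use of Jensen's inequality. Our Lemma~\ref{lem:ldp} is their Lemma~4.2, extended by convexity to all mechanisms, which removes step~1. The main change is that we apply this lemma to the \emph{observed} information, without averaging over the data. Step~3 can then be replaced by the elementary Lemma~\ref{lem:spread}. That lemma is a truncated one-dimensional form of the log-convex case of the moment inequality of Brascamp and Lieb \cite[Theorem 5.1]{BL}, and we include its standard symmetrization proof. The achievability part is the binomial calculation of \cite{YB19,PNL}, carried out directly for an arbitrary design.

To the best of our knowledge, the shorter converses that have appeared since \cite{YB19} cover only parts of the theorem. Yoon, Park, Nam, and Lee \cite{Yoon} use the van Trees inequality, which handles $u=2$. Pan \cite{Pan} treats $u=1$ and $u=2$ through Cram\'er--Rao bounds at a fixed distribution, and such bounds do not apply to arbitrary biased estimators. Versions of the van Trees inequality for other exponents pass through an entropy bound \cite{CO} or H\"older's inequality \cite{Young}, and neither step is tight for a Gaussian error when $u\ne2$. One could also quote the H\'ajek--Le~Cam local asymptotic minimax theorem \cite[Chapter 8]{vdV}, but that theorem contains the difficulty of step~3.

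\section{Main Results}\label{sec:main}

\subsection{Preliminary: Block design schemes}
\begin{definition}
Let $v>k>0$ and $b>r>\lambda\ge0$ be integers. A \textbf{$(v,b,r,k,\lambda)$-block design} consists of a set $\mathcal{Y}$ of size $b$ and subsets $\mathcal{I}_1,\dots,\mathcal{I}_v\subset\mathcal{Y}$ of size $r$, such that any two of the subsets share $\lambda$ elements and every $y\in\mathcal{Y}$ belongs to $k$ of them.
\end{definition}

Counting the pairs $(x,y)$ with $y\in\mathcal{I}_x$ gives $vr=bk$.

\begin{definition}[\cite{PNL}]
Given a block design, let $\alpha:=1/(re^\epsilon+b-r)$ and define the increasing affine function
\begin{equation}
\beta(p):=\alpha\big[p\,re^\epsilon+(1-p)(\lambda e^\epsilon+r-\lambda)\big],\qquad p\in\mathbb{R}.
\end{equation}
The associated \textbf{block design scheme} is
\begin{equation}
Q(y|x)=\begin{cases}\alpha e^\epsilon&(y\in\mathcal{I}_x)\\ \alpha&(y\notin\mathcal{I}_x)\end{cases},\qquad
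\hat P_{n,x}=\beta^{-1}\!\Big(\frac{N_x}{n}\Big),\qquad
N_x:=\sum_{i=1}^n\mathbbm{1}(Y_i\in\mathcal{I}_x).
\end{equation}
\end{definition}

This mechanism is $\epsilon$-LDP, and $\hat P_n$ is the canonical estimator of \cite{PNL}.

\subsection{Exact optimality of block design schemes}
For $1\le u\le2$, the following is \cite[Theorem 3.6]{PNL}, together with the value of $M_{v,u,\epsilon}$ found in \cite{YB19}.

\begin{theorem}\label{thm:main}
Every block design scheme $(Q,\hat P_n)$ with $k\in K^*_{v,\epsilon}$ satisfies, for all $0<u\le2$,
\begin{equation}
R_{v,u}(Q,\hat P_n)=M_{v,u,\epsilon}=vC_u\sigma_*^u .
\end{equation}
\end{theorem}

We split the theorem into a converse and an achievability statement.

\begin{proposition}\label{prop:conv}
For every $u>0$,
\begin{equation}\label{eq:conv}
\liminf_{n\to\infty}\ \inf_{Q:\,\epsilon\text{-LDP}}\ \inf_{\hat P_n}\ n^{u/2}R^n_{v,u}(Q,\hat P_n)\ \ge\ vC_u\sigma_*^u .
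\end{equation}
\end{proposition}

\begin{proposition}\label{prop:ach}
For $0<u\le2$, every block design scheme has $R_{v,u}(Q,\hat P_n)=vC_u\sigma_k^u$.
\end{proposition}

For $k\in K^*_{v,\epsilon}$, these give $vC_u\sigma_*^u\le M_{v,u,\epsilon}\le R_{v,u}(Q,\hat P_n)=vC_u\sigma_*^u$, which is the theorem.

\subsection{Converse via posterior curvature}
Let $d^x\in\mathbb{R}^v$ have entry $1$ at position $x$ and $-1/(v-1)$ elsewhere. The normalized likelihood vectors allowed by $\epsilon$-LDP form the set
\begin{equation}
\mathcal{L}:=\Big\{q\in(0,\infty)^v:\ \frac1v\sum_x q_x=1,\ \ q_x\le e^\epsilon q_{x'}\ \text{ for all }x,x'\Big\}.
\end{equation}
The first lemma will bound the curvature of the log-posterior.

\begin{lemma}\label{lem:ldp}
Every $q\in\mathcal{L}$ satisfies $\frac1v\sum_x\ip{d^x}{q}^2\le\sigma_*^{-2}$.
\end{lemma}
\begin{IEEEproof}
For $z\in\mathbb{R}^v$, let $\bar z:=\frac1v\sum_xz_x$ and $s(z):=\big(\frac1v\sum_x\ip{d^x}{z}^2\big)^{1/2}$. The function $s(z)-\bar z/\sigma_*$ is convex and positively homogeneous, and a positive multiple of $q$ lies in the cube $[1,e^\epsilon]^v$. So it suffices to show $s(z)\le\bar z/\sigma_*$ at the vertices of this cube. Since $\ip{d^x}{z}=\frac{v}{v-1}(z_x-\bar z)$, a vertex with $j$ entries equal to $e^\epsilon$ has
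\begin{equation}
s(z)=\frac{(e^\epsilon-1)\sqrt{j(v-j)}}{v-1},\qquad \bar z=\frac{je^\epsilon+v-j}{v}.
\end{equation}
Thus $s(z)=0$ if $j\in\{0,v\}$, and $s(z)=\bar z/\sigma_j\le\bar z/\sigma_*$ otherwise.
\end{IEEEproof}

The second lemma turns a curvature bound into a moment bound. For $A>0$, let $C_{u,A}:=\expect\big[|Z|^u\,\big|\,|Z|\le A\big]$, so that $C_{u,A}\to C_u$ as $A\to\infty$.

\begin{lemma}\label{lem:spread}
Let $T$ be a real random variable with density $f$. Suppose that on $[-A,A]$, $f$ is positive and smooth with $(\log f)''\ge-1$. Then $\expect|T|^u\ge C_{u,A}$ for every $u>0$.
\end{lemma}
\begin{IEEEproof}
Let $\varphi$ be the density of $Z$. On $[-A,A]$, the ratio $f/\varphi$ is log-convex, hence convex. So $h(t):=(f(t)+f(-t))/\varphi(t)$ is even and convex there, hence nondecreasing on $[0,A]$. Let $a:=C_{u,A}^{1/u}\in(0,A)$, so that $\int_0^A(t^u-a^u)\varphi(t)\,dt=0$. Dropping the region $|T|>A$, where $|T|^u>a^u$, we get
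\begin{equation}
\expect\big[|T|^u-a^u\big]\ge\int_0^A(t^u-a^u)h(t)\varphi(t)\,dt
=\int_0^A(t^u-a^u)\big(h(t)-h(a)\big)\varphi(t)\,dt .
\end{equation}
The last integrand is nonnegative.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:conv}]
We may assume that the left side of \eqref{eq:conv} is finite. Choose a subsequence of $n$, and a scheme for each such $n$, along which $n^{u/2}R^n_{v,u}(Q,\hat P_n)$ tends to it. We suppress the dependence of $Q$ on $n$.

Let $q_x(y)$ be the density of $Q(\cdot|x)$ with respect to $\mu:=\frac1v\sum_{x'}Q(\cdot|x')$. By $\epsilon$-LDP, the vector $q(y)$ lies in $\mathcal{L}$ for $\mu$-almost every $y$. The likelihood of $P$ is
\begin{equation}\label{eq:lik}
\prod_{i=1}^n\ip{P}{q^i},\qquad\text{where } q^i:=q(Y_i)\in\mathcal{L}.
\end{equation}

\emph{Step 1: The prior.}
Fix $0<\delta<1$, and draw $P$ uniformly from
\begin{equation}
B:=\big\{p\in\Delta_v:\ \min_xp_x>(1-\delta)/v\big\}.
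\end{equation}
From now on, probabilities and expectations include this draw. Note that $\ip{p}{q^i}\ge1-\delta$ for $p\in B$. Define the statistics
\begin{equation}
J_x:=\delta+\frac{1}{n(1-\delta)^2}\sum_{i=1}^n\ip{d^x}{q^i}^2 .
\end{equation}
By Lemma~\ref{lem:ldp}, whatever the values of $q^1,\dots,q^n\in\mathcal{L}$,
\begin{equation}\label{eq:budget}
\frac1v\sum_xJ_x\le\bar J:=\delta+\frac{1}{(1-\delta)^2\sigma_*^2}.
\end{equation}

\emph{Step 2: The posterior on a line.}
Fix $x$, and let $W^x:=P-P_xd^x$, which specifies the line through $P$ in direction $d^x$. The map $P\mapsto(W^x,P_x)$ is an affine change of coordinates on the hyperplane containing $\Delta_v$, so its Jacobian is constant. By Bayes' rule, the conditional density of $P_x$ given $(W^x,Y^n)$ is
\begin{equation}
g(t)\ \propto\ \mathbbm{1}(W^x+td^x\in B)\prod_{i=1}^n\ip{W^x+td^x}{q^i}.
\end{equation}
On the open interval where $W^x+td^x\in B$, it is positive and smooth, and
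\begin{equation}\label{eq:curv}
-(\log g)''(t)=\sum_{i=1}^n\frac{\ip{d^x}{q^i}^2}{\ip{W^x+td^x}{q^i}^2}\le nJ_x .
\end{equation}
Let $G_x$ be the event that this interval contains every $t$ with $|t-\hat P_{n,x}|\le n^{-1/4}$. Note that $G_x$, $J_x$, and $\hat P_{n,x}$ are all determined by $(W^x,Y^n)$. On $G_x$, by \eqref{eq:curv} and $J_x\ge\delta$, the conditional density of $T:=\sqrt{nJ_x}\,(P_x-\hat P_{n,x})$ satisfies the hypothesis of Lemma~\ref{lem:spread} with $A=A_n:=\delta^{1/2}n^{1/4}$. Therefore
\begin{equation}\label{eq:line}
n^{u/2}\,\expect\big[|P_x-\hat P_{n,x}|^u\,\big|\,W^x,Y^n\big]\ge C_{u,A_n}\,J_x^{-u/2}\,\mathbbm{1}(G_x).
\end{equation}

\emph{Step 3: Summing over $x$.}
Let $G:=\bigcap_xG_x$. The worst-case risk is at least the risk averaged over the prior. Taking expectations in \eqref{eq:line} and summing, we obtain
\begin{equation}\label{eq:sum}
n^{u/2}R^n_{v,u}(Q,\hat P_n)\ge C_{u,A_n}\,\expect\Big[\mathbbm{1}(G)\sum_xJ_x^{-u/2}\Big]\ge v\,C_{u,A_n}\,\bar J^{-u/2}\Pr(G).
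\end{equation}
The last step uses \eqref{eq:budget} and Jensen's inequality for the convex decreasing function $J\mapsto J^{-u/2}$.

It remains to see that $\Pr(G)\to1$. We have $W^x+td^x=P+(t-P_x)d^x$, and the entries of $d^x$ lie in $[-1,1]$ and sum to zero. So $G$ occurs whenever
\begin{equation}
\max_x|\hat P_{n,x}-P_x|+n^{-1/4}<\min_xP_x-(1-\delta)/v .
\end{equation}
The left side tends to $0$ in probability, because the risk tends to $0$. The right side is a positive random variable whose law does not depend on $n$. Hence $\Pr(G)\to1$, and the right side of \eqref{eq:sum} tends to $vC_u\bar J^{-u/2}$. Letting $\delta\to0$ gives \eqref{eq:conv}.
\end{IEEEproof}

\subsection{Achievability}
\begin{IEEEproof}[Proof of Proposition~\ref{prop:ach}]
The design properties give $Q(\mathcal{I}_x|x)=\beta(1)$ and $Q(\mathcal{I}_x|x')=\beta(0)$ for $x'\ne x$. Hence $N_x$ is binomial with parameters $n$ and $\beta(P_x)$. Every output lies in $k$ of the sets $\mathcal{I}_x$, so $\sum_x\beta(P_x)=k$, and in particular $\beta(1/v)=k/v$. Also, $vr=bk$ gives $\beta(1)=ke^\epsilon/(ke^\epsilon+v-k)$. The slope of $\beta$ is therefore
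\begin{equation}
c=\frac{\beta(1)-\beta(1/v)}{1-1/v}=\frac{k(v-k)(e^\epsilon-1)}{(v-1)(ke^\epsilon+v-k)}.
\end{equation}
When $P_x=p$, the scaled error $\sqrt n(\hat P_{n,x}-P_x)$ equals $S_n(p):=(N_x-n\beta(p))/(c\sqrt n)$. Its law depends on $P$ only through $p$, and its variance is
\begin{equation}
V(p):=\frac{\beta(p)(1-\beta(p))}{c^2},\qquad\text{with}\quad V(1/v)=\frac{k(v-k)}{v^2c^2}=\sigma_k^2 .
\end{equation}

We claim that $\expect|S_n(p)|^u\to C_uV(p)^{u/2}$ uniformly in $p\in[0,1]$. For $u=2$, the two sides are equal. For $u<2$, by compactness and the continuity of $V$, it suffices to consider sequences $p_n\to p$. The variable $S_n(p_n)$ is a sum of independent centered terms bounded by $1/(c\sqrt n)$, with total variance tending to $V(p)$. By Lindeberg's central limit theorem \cite[Proposition 2.27]{vdV}, such sums converge in law to $\mathcal{N}(0,V(p))$. The bounded second moments make $|S_n(p_n)|^u$ uniformly integrable, and the claim follows.

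Consequently,
\begin{equation}
R_{v,u}(Q,\hat P_n)=C_u\max_{P\in\Delta_v}\sum_xV(P_x)^{u/2}.
\end{equation}
On $[0,1]$, $V$ is nonnegative and concave, so $V^{u/2}$ is concave for $u\le2$. By Jensen's inequality, the maximum is attained at the uniform distribution and equals $v\sigma_k^u$.
\end{IEEEproof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Discussions}\label{sec:disc}

\subsection{Interactive protocols}
Steps 1--3 of the converse use only that the likelihood is proportional to a product of the form \eqref{eq:lik}. They do not use that the vectors $q^i$ are independent or identically distributed, so they also apply under interaction.

Consider a protocol in which the server and the clients post public messages, each party any number of times. The earlier messages determine who speaks next and when the protocol stops. A client's message is a function of the earlier messages, its record, and its own coins. A server's message is a function of the earlier messages and the server's coins, which allows for shared randomness. The parties' coins are independent of each other and of the records. We assume that the transcript $\tau$ takes countably many values. The protocol is $\epsilon$-LDP if changing one record changes the probability of each transcript by a factor of at most $e^\epsilon$.

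\begin{proposition}
The bound \eqref{eq:conv} remains true when the infima range over all such $\epsilon$-LDP protocols with $n$ clients and all estimators based on $\tau$.
\end{proposition}
\begin{IEEEproof}
We use the standard product property of transcripts from communication complexity. A given $\tau$ occurs exactly when each party, shown the preceding messages of $\tau$, would post its own messages of $\tau$. Given the records, these events are independent, so
\begin{equation}
\Pr(\tau\,|\,x_1,\dots,x_n)=\gamma_0(\tau)\prod_{i=1}^n\gamma_i(x_i,\tau)
\end{equation}
for some nonnegative functions $\gamma_i$. By privacy, a transcript that is possible for one input is possible for all, and then $0<\gamma_i(x,\tau)\le e^\epsilon\gamma_i(x',\tau)$ for all $i,x,x'$. Thus $\gamma_i(\cdot,\tau)$ is a positive multiple of some $q^i\in\mathcal{L}$ determined by $\tau$. Averaging over the i.i.d.\ records shows that the likelihood of $P$ is proportional to $\prod_i\ip{P}{q^i}$. Steps 1--3 now apply with $\tau$ in place of $Y^n$.
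\end{IEEEproof}

Hence, for fixed $(v,\epsilon)$ and $0<u\le2$, no such protocol improves on the leading constant of an optimal block design scheme. Earlier lower bounds for interactive protocols, aimed at the order of the risk, can be found in \cite{BCO,CO}.

\subsection{Other loss functions}
Park, Nam, and Lee conjecture that SS remains exactly optimal for $u>2$, possibly with a different $k$. Proposition~\ref{prop:conv} holds in that range, as does the converse of \cite{YB19}. However, $V^{u/2}$ need not be concave for $u>2$, so the uniform distribution need not be the worst case for the canonical estimator. Our argument does not settle that conjecture.

\section{Conclusion}\label{sec:concl}
We gave a self-contained proof that block design schemes with an optimal block size are exactly optimal. Its converse combines a curvature bound, valid for every realization of the data, with a one-dimensional comparison against the Gaussian density. The proof needs no reduction to extremal mechanisms, no local asymptotic normality, and no comparison with subset selection.

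\end{document}
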